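# Distribution-Free Estimation of Technical Efficiency in Stochastic Frontier Models with Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firm-level efficiency scores are usually computed from parametric distributions for noise and inefficiency. We show that the scaling property makes these distributions unnecessary, even in a single cross-section with endogenous regressors. Noise, inefficiency and first-stage errors may have unknown distributions and arbitrary dependence, subject to moment conditions and one weak smoothness condition. Our main result is a stability inequality: two models whose observable distributions are at total variation distance $\varepsilon$ have Battese–Coelli scores at mean distance at most $\varepsilon^{1-o(1)}$. Scores can therefore be estimated almost as fast as the distribution of the data, although the distribution of inefficiency cannot be estimated faster than logarithmically. We find the exact minimax exponent for the scores and attain it adaptively. Mean technical efficiency is estimable at rate $n^{-1/2+o(1)}$ with any number of endogenous regressors. The inequality extends to nonparametric frontiers and scaling functions.

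## 1. Introduction

The main output of a stochastic frontier study is a score for each producer: the conditional expectation of its technical efficiency given its data (Battese and Coelli, 1988; see also Jondrow et al., 1982). Obtaining this score is difficult when inputs and environmental variables are chosen with some knowledge of inefficiency (Amsler et al., 2017; see Centorrino and Parmeter, 2026, for a review). Centorrino and Pérez-Urdiales (2023), henceforth CPU, give it in closed form. They combine the scaling property with three assumptions: control functions exist, noise and inefficiency are independent given the control functions, and the errors are normal and folded normal. The first assumption is a condition on instruments. The other two have little economic motivation, yet they determine how each residual is divided between bad luck and inefficiency.

In this paper, we remove the last two assumptions. What we need instead is one continuous exogenous variable that moves the scaling function. We prove that models which nearly agree on the observables must nearly agree on the scores, with an almost Lipschitz bound (Theorem 2.1). No rank condition on the first stage is required. The same bound holds with a nonparametric frontier and scaling function, under an exclusion restriction and zero conditional correlation between noise and inefficiency (Theorem 2.2).

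We then determine how well scores can be estimated. Suppose there are $d$ endogenous regressors, and the noise and first-stage errors have a conditional density with $s$ derivatives. No smoothness is imposed on inefficiency. The minimax mean absolute error is $n^{-r+o(1)}$, where

$$
r=r(s,d)=\min\left\{\frac{s}{2s+d+1},\ \frac{2s+1}{4s+2d+6}\right\}, \tag{1}
$$

and one estimator attains it for all $s\ge1$ (Theorem 2.3). When the CPU model is correct, this estimator converges at rate $n^{-1/2+o(1)}$.

The scaling property is known to identify the mean of inefficiency given the covariates without distributional assumptions (Simar et al., 1994; Alvarez et al., 2006; see also Parmeter et al., 2017). That mean does not use the producer's own output, so it cannot distinguish producers with the same covariates. Deconvolution methods leave the law of inefficiency free, but take the noise to be independent of it and either normal (Horrace and Parmeter, 2011; Kneip et al., 2015) or symmetric (Florens et al., 2020). With normal noise their rates are logarithmic. Ben-Moshe and Genesove (2026) identify the frontier under endogeneity from a support condition and bound mean inefficiency. Acerenza and Rosas (2026) bound the score in terms of the misspecification of the *latent* densities. Our bound depends on the fit to the *observed* distribution.

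The closest mathematical work concerns random coefficients, since baseline inefficiency is a random coefficient on the scaling function. Once that function is known, identification of the latent law follows from known arguments (Beran and Millar, 1994; Gaillac and Gautier, 2021), and we do not claim it as new. With bounded regressors and finite smoothness, however, the latent density can be estimated only at logarithmic rates (Hohmann and Holzmann, 2016; Gaillac and Gautier, 2022). The posterior mean of a coefficient can be read from a first derivative of the observed distribution (Hoderlein and Mammen, 2007), and Gaillac (2024) gives a Tweedie-type formula and a rate-optimal estimator for such means. The Battese–Coelli score involves derivatives of all orders, and yet our inequality loses no power of $\varepsilon$ through differentiation. It plays the role that the inequality of Jiang and Zhang (2009) plays in empirical Bayes problems with known normal noise. To our knowledge, no such result was available with unknown noise that may depend on inefficiency.

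Section 2 presents the model and the results. Section 3 treats the CPU model as a special case and shows by examples what cannot be improved. Section 4 concludes. Proofs are in Appendix A.

## 2. Statistical Model

We begin with the specification that CPU take to the data,

$$
Y=\beta_0+X'\beta+V-U,\qquad U=U_0\exp(Z'\delta),\qquad U_0\ge0 .
$$

Here $Y$ is log output, $X$ contains inputs and $Z$ contains environmental variables. The two vectors may overlap. Let $R\in\mathbb R^d$, $d\ge0$, collect their endogenous components. Let $W$ collect their exogenous components and the instruments, without a constant. The first stage is $R=\gamma'W+\eta$.

**Assumption 2.1.** $W$ is independent of $(V,U_0,\eta)$.

This is the control function assumption of CPU. Substituting the first stage gives $X'\beta=W'\bar\beta+\eta'\beta_R$ and $Z'\delta=W'\bar\delta+\eta'\delta_R$ for suitable coefficients. Put

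$$
\bar V=\beta_0+V+\eta'\beta_R,\qquad \bar U=U_0\exp(\eta'\delta_R),\qquad G=\exp(W'\bar\delta).
$$

Then

$$
Y=W'\bar\beta+\bar V-G\bar U,\qquad R=\gamma'W+\eta,\qquad U=G\bar U. \tag{2}
$$

A *structure* is a pair $S=(\theta,\mu)$, where $\theta=(\bar\beta,\bar\delta,\gamma)$ and $\mu$ is the law of $(\bar V,\bar U,\eta)$. Given the law of $W$, it determines the law $P_S$ of $(Y,R,W)$. Our target is the Battese–Coelli score

$$
T_S=E_S[\exp(-U)\mid Y,R,W].
$$

Fix constants $K\ge d+10$ and $K_q\ge\exp(Kq^2)$, $q=1,2,\dots$. They may be arbitrarily large. The lower bounds only ensure that our examples belong to the model. Write $W=(W_1,W_{-1}')'$.

**Assumption 2.2.** $|W|\le K$, and the eigenvalues of $\operatorname{Var}(W)$ are at least $1/K$. Given $W_{-1}$, the variable $W_1$ has a density that is supported on an interval and lies in $[1/K,K]$ there.

**Assumption 2.3.** $|\theta|\le K$, $|\bar\delta_1|\ge1/K$ and $E\bar U\ge1/K$.

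**Assumption 2.4.**

(i) For every $q$, each of $E e^{q|\bar V|}$, $E\bar U^q$ and $E|\eta|^q$ is at most $K_q$.

(ii) Given $\bar U=u$, the vector $(\bar V,\eta)$ has a density $f_u$ with $\|f_u(\cdot+x)-f_u\|_1\le\Lambda(u)|x|$ for all $x\in\mathbb R^{1+d}$, where $E\Lambda(\bar U)\le K$.

The variables in $W_{-1}$ may be discrete. Inefficiency may be half-normal, exponential, gamma, log-normal or discrete, and it may have an atom at zero. The noise may be skewed, and its whole distribution may depend on inefficiency. Part (ii) only asks for bounded variation on average, so the densities may jump.

Some variation in $G$ is indispensable. If $\bar\delta=0$, adding $t>0$ to both $\bar V$ and $\bar U$ leaves the data unchanged and multiplies every score by $e^{-t}$.

We maintain Assumptions 2.1 and 2.2, and write $\mathcal S$ for the set of structures satisfying Assumptions 2.3 and 2.4. The symbol $\|\cdot\|$ denotes the total variation norm of a measure, or the $L^1$ norm of a density.

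### 2.1. Identification

**Theorem 2.1.** *For every $\kappa\in(0,1)$ there is a constant $C$ such that, for all $S,\tilde S\in\mathcal S$,*

$$
|\theta-\tilde\theta|+E_S|T_S-T_{\tilde S}|\le C\,\|P_S-P_{\tilde S}\|^{1-\kappa}. \tag{3}
$$

*The constant depends only on $\kappa$, $K$, $(K_q)$ and the dimensions.*

Thus any estimator with values in $\mathcal S$ that fits the law of the data at rate $\varepsilon_n$, in total variation or Hellinger distance, yields scores at rate $\varepsilon_n^{1-\kappa}$. The theorem also applies to misspecified models. A parametric model in $\mathcal S$ that nearly matches the observed distribution gives nearly correct scores, whatever its latent distributions are.

The mechanism is easiest to see when $d=0$ and $\theta$ is known. Let $H=1/G$ and $A=H(Y-W'\bar\beta)=H\bar V-\bar U$. For $\operatorname{Re}\zeta>0$, define

$$
M(\zeta,h)=E\exp\{\zeta(h\bar V-\bar U)\}.
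$$

This function is finite because $\bar U\ge0$. It is entire in $h$, and it is observed for $h$ in the support of $H$. Moreover,

$$
e^{-U}=e^{A/H}e^{-\bar V},\qquad E\big[e^{-\bar V}e^{\zeta A}\mid H=h\big]=M(\zeta,\,h-1/\zeta). \tag{4}
$$

At frequency $\zeta$, the function $M(\zeta,\cdot)$ varies on the scale $1/|\zeta|$. The law of inefficiency is given by $M(\zeta,0)$, which lies about $|\zeta|$ such units away from the data. By (4), the score requires extrapolation by only one unit at every frequency. This resembles the distinction between invisible and visible features in limited-angle tomography (Quinto, 1993).

The argument does not rely on the linear and exponential forms. Consider

$$
Y=m(X)+V-U,\qquad U=g(Z)U_0,
$$

with $m$ and $g>0$ unknown. Let $\eta$ be a control function identified from the first stage, so that $(X,Z)$ is independent of $(V,U_0)$ given $\eta$. For this model only, set

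$$
D=(X,\eta),\qquad \bar V=m(X)+V,\qquad \bar U=\frac{U_0}{E[U_0\mid\eta]},\qquad G=g(Z)E[U_0\mid\eta].
$$

Then $Y=\bar V-G\bar U$, $E[\bar U\mid D]=1$, and $(\bar V,\bar U)$ is independent of $Z$ given $D$. Let $P_S$ be the law of $(Y,Z,D)$ and $T_S=E_S[e^{-U}\mid Y,Z,D]$.

**Assumption 2.5.** Conditionally on almost every value of $D$:

(i) $G$ has a density that is supported on a subinterval of $[1/K,K]$ and lies in $[1/K,K]$ there;

(ii) $\operatorname{Cov}(\bar V,\bar U)=0$ and $\operatorname{Var}(\bar U)\ge1/K$;

(iii) the law of $(\bar V,\bar U)$ satisfies Assumption 2.4 with $d=0$.

**Theorem 2.2.** *Let $S$ and $\tilde S$ be two such nonparametric structures that satisfy Assumption 2.5 and have the same law of $(Z,D)$. For every $\kappa\in(0,1)$,*

$$
E_S|T_S-T_{\tilde S}|\le C\,\|P_S-P_{\tilde S}\|^{1-\kappa},
$$

*where $C$ depends only on $\kappa$, $K$ and $(K_q)$.*

Part (i) of the assumption requires an environmental variable excluded from the frontier. The covariance restriction cannot simply be dropped, because replacing $(\bar V,G)$ by $(\bar V+t\bar U,G+t)$ changes the scores but not the data.

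### 2.2. Estimation

We return to model (2) and observe $n$ independent copies of $(Y,R,W)$. With $H^s$ the $L^2$ Sobolev space on $\mathbb R^{1+d}$, let

$$
\mathcal S(s,L)=\{S\in\mathcal S:\ E\|f_{\bar U}\|_{H^s}\le L\}.
$$

This requires no regularity of the law of $\bar U$, or of the map $u\mapsto f_u$. The risk of an estimated score function $\hat T$ is its mean absolute error in the population of producers,

$$
\mathcal R_n(\hat T,S)=E\int|\hat T-T_S|\,dP_S .
$$

Let $\phi$ be the standard normal density on $\mathbb R^{1+d}$.

**Theorem 2.3.** *Let $r=r(s,d)$ be as in (1).*

*(i) There is an estimator $\hat T_n$, depending on $K$ and $(K_q)$ but not on $s$, $L$ or the law of $W$, such that for all $s\ge1$, $L>0$ and $\kappa>0$,*

$$
\sup_{S\in\mathcal S(s,L)}\mathcal R_n(\hat T_n,S)\le Cn^{-r+\kappa}.
$$

*(ii) If $s\ge1$ and $L\ge2\|\phi\|_{H^s}$, then*

$$
\inf_{\hat T}\sup_{S\in\mathcal S(s,L)}\mathcal R_n(\hat T,S)\ge cn^{-r}.
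$$

*The positive constants $c$ and $C$ do not depend on $n$ or on the law of $W$ satisfying Assumption 2.2.*

The estimator selects a structure by minimum distance and reports its score. It is defined in Appendix A.4.

The exponent changes form at $s=(d+1)/2$, where it equals $1/4$. Below this value, it is the usual exponent for estimating the density of $(\bar V,\eta)$ from direct observations of that vector. Above it, the exponent is the usual one for a function of $d+2$ variables with $s+1/2$ derivatives. The extra variable is $G$, and the extra half derivative comes from averaging over inefficiency.

### 2.3. Mean Technical Efficiency

For the population mean, neither the dimension nor the smoothness affects the exponent.

**Proposition 2.1.** *There is an estimator $\hat t_n$ such that, for every $\kappa>0$,*

$$
E\big|\hat t_n-E_S e^{-U}\big|\le Cn^{-1/2+\kappa}
$$

*uniformly over structures satisfying Assumptions 2.3 and 2.4(i).*

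The reason is that the model allows arbitrary noise. We may therefore add normal noise to the output, which makes the model infinitely smooth and leaves $U$ unchanged.

## 3. Examples

Our first example is the parametric model of CPU. Ignoring its distributional assumptions costs no power of $n$.

**Proposition 3.1.** *Let $(V,\eta)$ be jointly normal. Given $\eta$, let $U_0$ be independent of $V$ and folded normal, with location linear in $\eta$ and constant scale. Suppose that these distributions are nondegenerate and $\bar\delta_1\ne0$. If $K$ is large enough, then for every $s$ the structure belongs to $\mathcal S(s,L)$ for some $L$. Hence $\mathcal R_n(\hat T_n,S)=O(n^{-1/2+\kappa})$ for every $\kappa>0$.*

The next examples mark the limits of Theorem 2.1.

**Proposition 3.2.**

*(i) For $L\ge\|\phi\|_{H^s}$ and large $n$, the minimax risk over $\mathcal S(s,L)$ for estimating the law of $\bar U$ in 1-Wasserstein distance is at least $c\log\log n/\log n$.*

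*(ii) Inequality (3) is false with $\kappa=0$.*

*(iii) Fix an integer $q_0\ge1$. If the bound on $Ee^{q|\bar V|}$ is imposed only for $q\le q_0$, then (3) is false for all sufficiently small $\kappa>0$.*

Part (i) is the familiar moment-matching obstruction in normal deconvolution (see Wu and Yang, 2020). Together with Theorem 2.3, it shows that on the same class of models the scores are estimable at a polynomial rate and the distribution of inefficiency is not. Part (iii) shows that no single exponential moment of the noise is enough for an almost Lipschitz bound.

## 4. Conclusions

Under the scaling property, efficiency scores are stable features of the observed distribution. Estimating them at polynomial rates requires neither a parametric law for the errors nor independence between noise and inefficiency, and endogenous regressors can be accommodated through control functions.

These conclusions depend on the scaling property and on continuous variation in the scaling function. The constants can be large when that variation is small. Our upper and lower bounds agree in the exponent but may differ by a subpolynomial factor. Our estimator searches over nets and is not designed for computation. Theorem 2.1 reduces the analysis of practical alternatives, such as sieve likelihood estimators, to a rate for density estimation. Their implementation, and confidence statements for the scores, remain open.

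## References

Acerenza, S. and Rosas, F. (2026), Stochastic frontier meets breakdown frontier, arXiv:2604.26088.

Alvarez, A., Amsler, C., Orea, L. and Schmidt, P. (2006), Interpreting and testing the scaling property in models where inefficiency depends on firm characteristics, *Journal of Productivity Analysis* 25.

Amsler, C., Prokhorov, A. and Schmidt, P. (2017), Endogenous environmental variables in stochastic frontier models, *Journal of Econometrics* 199.

Battese, G. and Coelli, T. (1988), Prediction of firm-level technical efficiencies with a generalized frontier production function and panel data, *Journal of Econometrics* 38.

Ben-Moshe, D. and Genesove, D. (2026), Assignment at the frontier: identifying the frontier structural function and bounding mean deviations, arXiv:2504.19832.

Beran, R. and Millar, P. W. (1994), Minimum distance estimation in random coefficient regression models, *Annals of Statistics* 22.

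Centorrino, S. and Parmeter, C. (2026), Recent advances in causal analysis of the stochastic frontier model, arXiv:2604.19693.

Centorrino, S. and Pérez-Urdiales, M. (2023), Maximum likelihood estimation of stochastic frontier models with endogeneity, *Journal of Econometrics* 234; arXiv:2004.12369.

Demanet, L. and Townsend, A. (2019), Stable extrapolation of analytic functions, *Foundations of Computational Mathematics* 19.

Devroye, L. and Lugosi, G. (2001), *Combinatorial Methods in Density Estimation*, Springer.

Florens, J.-P., Simar, L. and Van Keilegom, I. (2020), Estimation of the boundary of a variable observed with symmetric error, *Journal of the American Statistical Association* 115.

Gaillac, C. (2024), Predicting unobserved individual-level causal effects, working paper, University of Oxford.

Gaillac, C. and Gautier, E. (2021), Nonparametric classes for identification in random coefficients models when regressors have limited variation, arXiv:2105.11720.

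Gaillac, C. and Gautier, E. (2022), Adaptive estimation in the linear random coefficients model when regressors have limited variation, *Bernoulli* 28.

Gill, R. and Levit, B. (1995), Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1.

Hoderlein, S. and Mammen, E. (2007), Identification of marginal effects in nonseparable models without monotonicity, *Econometrica* 75.

Hohmann, D. and Holzmann, H. (2016), Weighted angle Radon transform: convergence rates and efficient estimation, *Statistica Sinica* 26.

Horrace, W. and Parmeter, C. (2011), Semiparametric deconvolution with unknown error variance, *Journal of Productivity Analysis* 35.

Jiang, W. and Zhang, C.-H. (2009), General maximum likelihood empirical Bayes estimation of normal means, *Annals of Statistics* 37.

Jondrow, J., Lovell, C. A. K., Materov, I. and Schmidt, P. (1982), On the estimation of technical inefficiency in the stochastic frontier production function model, *Journal of Econometrics* 19.

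Kneip, A., Simar, L. and Van Keilegom, I. (2015), Frontier estimation in the presence of measurement error with unknown variance, *Journal of Econometrics* 184.

Parmeter, C., Wang, H.-J. and Kumbhakar, S. (2017), Nonparametric estimation of the determinants of inefficiency, *Journal of Productivity Analysis* 47.

Pisier, G. (1981), Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–81*.

Quinto, E. T. (1993), Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$, *SIAM Journal on Mathematical Analysis* 24.

Simar, L., Lovell, C. A. K. and Vanden Eeckaut, P. (1994), Stochastic frontiers incorporating exogenous influences on efficiency, discussion paper, Université catholique de Louvain.

Wu, Y. and Yang, P. (2020), Optimal estimation of Gaussian mixtures via denoised method of moments, *Annals of Statistics* 48.

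Yatracos, Y. (1985), Rates of convergence of minimum distance estimators and Kolmogorov's entropy, *Annals of Statistics* 13.

## Appendix A. Main Proofs

Constants $c,C>0$ may change from line to line. They never depend on the particular structures or on the law of $W$. Since $\kappa$ is arbitrary, it suffices to prove each bound with $\kappa$ replaced by a fixed multiple of $\kappa$, and logarithmic factors can be absorbed.

Let $F$ be the law of $\bar U$ under $\mu$. For $g>0$, define

$$
p_{\mu,g}(y,\eta)=\int f_u(y+gu,\eta)\,dF(u),\qquad
p^*_{\mu,g}(y,\eta)=\int e^{-gu}f_u(y+gu,\eta)\,dF(u).
$$

The density $p_S$ of $(Y,R)$ given $W=w$ is $p_{\mu,g}$ translated by $(w'\bar\beta,\gamma'w)$, with $g=e^{w'\bar\delta}$. Define $p_S^*$ in the same way. Then $T_S=p_S^*/p_S$, with $0/0=0$. Since $0\le T_{\tilde S}\le1$,

$$
p_S|T_S-T_{\tilde S}|\le|p^*_S-p^*_{\tilde S}|+|p_S-p_{\tilde S}|. \tag{A.1}
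$$

### A.1. The stability inequality with known parameters

The first lemma is a version of the classical two-constants theorem. We prove it by polynomial extrapolation, in the manner of Demanet and Townsend (2019).

**Lemma A.1.** *For $\rho_0\ge1$ and $\kappa\in(0,1)$ there are $\rho_1$ and $C$ with the following property. If $\Phi$ is an entire function with values in a Banach space and $\|\Phi(z)\|\le M$ for $|z|\le\rho_1$, then*

$$
\sup_{|z|\le\rho_0}\|\Phi(z)\|\le CM^\kappa\Big(\int_0^1\|\Phi(x)\|\,dx\Big)^{1-\kappa}.
$$

*Proof.* Take $M=1$ and call the integral $\varepsilon$. Put $B=4(4\rho_0+3)$ and $\rho_1=\rho_0B^{1/\kappa}$.

Let $\Pi$ be a polynomial of degree less than $k$, and expand it in the Legendre polynomials $P_m(2z-1)$. The $m$th coefficient has norm at most $(2m+1)\int_0^1\|\Pi\|$. Also $|P_m(2z-1)|\le(4\rho_0+3)^m$ for $|z|\le\rho_0$. Hence $\sup_{|z|\le\rho_0}\|\Pi\|\le B^k\int_0^1\|\Pi\|$.

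By Cauchy's estimates, the Taylor polynomial of $\Phi$ of degree $k-1$ has error at most $2B^{-k/\kappa}$ on this disc. Therefore

$$
\sup_{|z|\le\rho_0}\|\Phi\|\le B^k(\varepsilon+4B^{-k/\kappa}).
$$

The smallest $k\ge1$ with $B^{-k/\kappa}\le\varepsilon$ gives the bound $5B\varepsilon^{1-\kappa}$. If $\varepsilon=0$, let $k\to\infty$. ∎

The next lemma is the main step. Its proof uses no moment of $\bar U$ or $\eta$.

**Lemma A.2.** *Let $\mu,\tilde\mu$ satisfy Assumption 2.4, and let $I\subset[1/K',K']$ be an interval of length at least $1/K'$. Then, with $C$ depending also on $K'$,*

$$
\int_I\|p^*_{\mu,g}-p^*_{\tilde\mu,g}\|\,dg\le C\Big(\int_I\|p_{\mu,g}-p_{\tilde\mu,g}\|\,dg\Big)^{1-\kappa}.
$$

*Proof.* Put $\nu=\mu-\tilde\mu$ and $J=\{1/g:g\in I\}$. Let $\mathcal A_h$ send a measure in $(v,u,\eta)$ to its image under $(v,u,\eta)\mapsto(a,\eta)$, where $a=hv-u$. After the substitutions $h=1/g$ and $a=hy$, the claim becomes

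$$
\int_J\|\mathcal A_h(e^{-u/h}\nu)\|\,dh\le C\varepsilon^{1-\kappa},\qquad \varepsilon=\int_J\|\mathcal A_h\nu\|\,dh .
$$

We may assume $\varepsilon\le1/2$.

*Step 1: exponential weights.* We have $e^{-u/h}=e^{a/h}e^{-v}$ and $e^{a/h}\le e^{a/K'}+e^{K'a}$. Fix $\lambda\in\{1/K',K'\}$ and set $\mathcal B_h=e^{\lambda a}\mathcal A_h$. It suffices to bound $\int_J\|\mathcal B_h(e^{-v}\nu)\|\,dh$.

Since $u\ge0$, we have $a\le K'|v|$. Hölder's inequality and Assumption 2.4(i) give

$$
\int_J\|\mathcal B_h\nu\|\,dh\le\varepsilon^{1-\kappa}\Big(|J|\int e^{\lambda K'|v|/\kappa}\,d|\nu|\Big)^{\kappa}\le C\varepsilon^{1-\kappa}. \tag{A.2}
$$

*Step 2: frequency blocks.* Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Set $\psi_0=\chi$ and $\psi_j(\tau)=\chi(2^{-j}\tau)-\chi(2^{1-j}\tau)$ for $j\ge1$. The kernels

$$
k_j(a)=\frac1{2\pi}\int e^{i\tau a}\psi_j(\tau)\,d\tau
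$$

are entire and have uniformly bounded $L^1$ norms. Bernstein's inequality gives $\|k_j^{(m)}\|_1\le2^{(j+1)m}\|k_j\|_1$. By Taylor expansion, $\|k_j(\cdot+iy)\|_1\le C\exp(2^{j+1}|y|)$.

For complex $z$, define a measure in $(a,\eta)$ by integrating out $(v,u)$:

$$
\Phi_j(z)(da,d\eta)=da\int k_j(a-zv+u)\,e^{\lambda(zv-u)}\,\nu(dv,du,d\eta).
$$

For real $h$ we have $\Phi_j(h)=k_j*\mathcal B_h\nu$, with convolution in $a$. For all $z$,

$$
\|\Phi_j(z)\|\le C\int\exp\big\{(2^{j+1}|\operatorname{Im}z|+\lambda|\operatorname{Re}z|)\,|v|\big\}\,d|\nu| .
$$

The same estimate shows that the integrand, which is entire in $z$, is locally bounded in $L^1(da\otimes|\nu|)$. So $\Phi_j$ is entire with values in the space of finite measures. For each fixed $\rho$, it is bounded uniformly in $j$ on the set of points within distance $\rho2^{-j}$ of $J$.

*Step 3: multiplication by $e^{-v}$.* Differentiating $m$ times gives

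$$
\Phi_j^{(m)}(h)=(\lambda-\partial_a)^m\,k_j*\mathcal B_h(v^m\nu).
$$

Let $\tilde\psi_0(\tau)=\chi(\tau/2)$ and $\tilde\psi_j(\tau)=\chi(2^{-j-1}\tau)-\chi(2^{2-j}\tau)$ for $j\ge1$. Then $\tilde\psi_j=1$ on the support of $\psi_j$. Let $l_j$ be the kernel with Fourier multiplier $\tilde\psi_j(\tau)/(\lambda-i\tau)$.

For $j\ge1$, in the variable $t=2^{-j}\tau$, this multiplier equals $2^{-j}/(\lambda2^{-j}-it)$ times a fixed smooth function supported in $1/4\le|t|\le4$. For $j=0$ it is smooth because $\lambda>0$. Hence $\|l_j\|_1\le C_02^{-j}$ for all $j$.

Convolving $m$ times with $l_j$ inverts $(\lambda-\partial_a)^m$ on the $j$th block. Cauchy's estimate then gives

$$
\|k_j*\mathcal B_h(v^m\nu)\|\le(C_02^{-j})^m\|\Phi_j^{(m)}(h)\|\le m!\,2^{-m}\sup_{|z-h|\le2C_02^{-j}}\|\Phi_j(z)\|.
$$

We sum the series for $e^{-v}$, which is justified by Assumption 2.4(i), and obtain

$$
\|k_j*\mathcal B_h(e^{-v}\nu)\|\le2\sup_{|z-h|\le2C_02^{-j}}\|\Phi_j(z)\|. \tag{A.3}
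$$

*Step 4: extrapolation at scale $2^{-j}$.* Divide $J$ into $2^j$ equal intervals $Q=[h_Q,h_Q+|Q|]$. Apply Lemma A.1 to $z\mapsto\Phi_j(h_Q+|Q|z)$ with $\rho_0=1+2C_0/|J|$. By Step 2, the bound $M$ is uniform in $j$ and $Q$. Together with (A.3), this gives

$$
\sup_{h\in Q}\|k_j*\mathcal B_h(e^{-v}\nu)\|\le C\Big(\frac1{|Q|}\int_Q\|\mathcal B_h\nu\|\,dh\Big)^{1-\kappa}.
$$

Multiply by $|Q|$ and sum over $Q$. By Jensen's inequality and (A.2),

$$
\int_J\|k_j*\mathcal B_h(e^{-v}\nu)\|\,dh\le C\varepsilon^{1-2\kappa}\qquad\text{for every }j. \tag{A.4}
$$

*Step 5: the remaining frequencies.* We have $\mathcal B_h(e^{-v}\mu)=\mathcal A_h(\omega\mu)$, where $\omega=e^{(\lambda h-1)v-\lambda u}\le e^{C|v|}$. Let a subscript $x$ denote translation by $x$ in $v$. For $|x|\le1$, the Cauchy–Schwarz inequality and Assumption 2.4 yield

$$
\|(\omega\mu)_x-\omega\mu\|\le C|x|\int\omega\,d\mu_x+\int\omega\,d|\mu_x-\mu|\le C|x|^{1/2}.
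$$

The final bound is trivial for $|x|>1$, and it holds for $\tilde\mu$ too. So translating $\mathcal B_h(e^{-v}\nu)$ by $t$ in $a$ changes it by at most $C|t|^{1/2}$ in norm.

Now $\sum_{j\le N}k_j=2^Nk_0(2^N\cdot)$, and $k_0$ is a Schwartz function with integral one. Therefore

$$
\Big\|\mathcal B_h(e^{-v}\nu)-\sum_{j\le N}k_j*\mathcal B_h(e^{-v}\nu)\Big\|\le C2^{-N/2}.
$$

With (A.4), the integral of interest is at most $C(N+1)\varepsilon^{1-2\kappa}+C2^{-N/2}$. Take $N=\lceil2\log_2(1/\varepsilon)\rceil$, or let $N\to\infty$ if $\varepsilon=0$. ∎

### A.2. Proof of Theorem 2.1

**Lemma A.3.** *Let $\mu$ satisfy Assumption 2.4. For $x\in\mathbb R^{1+d}$ and $g,\tilde g>0$, put $\Delta=|x|+|g-\tilde g|$. Then*

$$
\|p_{\mu,g}(\cdot+x)-p_{\mu,\tilde g}\|+\|p^*_{\mu,g}(\cdot+x)-p^*_{\mu,\tilde g}\|\le C\Delta^{1-\kappa}.
$$

*Proof.* We may assume $\Delta\le1$. Each term is at most $E\min\{2,\Lambda(\bar U)(1+\bar U)\Delta\}+\Delta E\bar U$. The first expectation is at most $K\Delta^{1-\kappa}+2P(1+\bar U>\Delta^{-\kappa})$. Markov's inequality with a high moment bounds this probability by $C\Delta$. ∎

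Let $\varepsilon=\|P_S-P_{\tilde S}\|$. We first bound $|\theta-\tilde\theta|$. Define

$$
\Delta=E\big|E_S[Y\mid W]-E_{\tilde S}[Y\mid W]\big|+E\big|E_S[R\mid W]-E_{\tilde S}[R\mid W]\big|.
$$

By Hölder's inequality, $\Delta\le\int(|Y|+|R|)\,d|P_S-P_{\tilde S}|\le C\varepsilon^{1-\kappa}$.

For an affine function $\ell(W)=a+W'b$, Assumption 2.2 and the inequality $E\ell^2\le\|\ell\|_\infty E|\ell|$ imply

$$
|a|+|b|\le CE|\ell(W)|. \tag{A.5}
$$

In particular $|\gamma-\tilde\gamma|\le C\Delta$.

Next, $E_S[Y\mid W=w]=E\bar V+w'\bar\beta-e^{w'\bar\delta}E\bar U$. Fix $w_{-1}$, and let $\varphi(w_1)$ be the difference between the two regression functions. Write $t=\bar\delta_1$ and $B=e^{w_{-1}'\bar\delta_{-1}}E\bar U$, with $\tilde t,\tilde B$ defined likewise. Then

$$
\varphi''''-(t+\tilde t)\varphi'''+t\tilde t\varphi''=0 .
$$

Consider solutions of this equation whose initial data at zero have unit norm. Their $L^1$ norm on a subinterval of $[-K,K]$ of length at least $1/K$ is positive. It is also continuous in the initial data, in $(t,\tilde t)$ and in the endpoints. By compactness it is bounded below. Applied to $\varphi''(0)$ and $\varphi'''(0)$, this gives

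$$
|Bt^2-\tilde B\tilde t^2|+|Bt^3-\tilde B\tilde t^3|\le CE\big[|\varphi(W_1)|\mid W_{-1}=w_{-1}\big].
$$

The four products on the left are bounded away from zero and infinity in absolute value. Since $t=Bt^3/(Bt^2)$ and $\log B=3\log(Bt^2)-2\log|Bt^3|$, we get

$$
|t-\tilde t|+E|\log B-\log\tilde B|\le C\Delta .
$$

The function $\log B$ is affine in $W_{-1}$. By (A.5), the two values of $\bar\delta$ and of $E\bar U$ differ by at most $C\Delta$. Applying (A.5) to the remaining part of the regression function gives the same bound for $\bar\beta$. Thus $|\theta-\tilde\theta|\le C\varepsilon^{1-\kappa}$.

Now let $S'=(\theta,\tilde\mu)$. Lemma A.3 gives, uniformly in $w$,

$$
\|p_{S'}-p_{\tilde S}\|+\|p^*_{S'}-p^*_{\tilde S}\|\le C\varepsilon^{1-2\kappa}. \tag{A.6}
$$

Hence $E\|p_{\mu,G}-p_{\tilde\mu,G}\|=\|P_S-P_{S'}\|\le C\varepsilon^{1-2\kappa}$, where $G=e^{W'\bar\delta}$.

Given $W_{-1}$, the variable $G$ has a density between $c$ and $C$ on an interval of the kind required in Lemma A.2. Apply that lemma conditionally, and average over $W_{-1}$ by Jensen's inequality. This gives $E\|p^*_{\mu,G}-p^*_{\tilde\mu,G}\|\le C\varepsilon^{1-3\kappa}$. The theorem follows from (A.6) and (A.1). ∎

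### A.3. Proof of Theorem 2.2

Condition on $D$ throughout. Let $\varepsilon$ be the distance between the two conditional laws of $(Y,Z)$, and put $\Delta=\varepsilon^{1-\kappa}$. Write $(\tilde V,\tilde U,\tilde G)$ for the counterparts of $(\bar V,\bar U,G)$ under $\tilde S$. We have

$$
E_S[Y\mid Z]=E\bar V-G,\qquad \operatorname{Var}_S(Y\mid Z)=\operatorname{Var}\bar V+G^2\operatorname{Var}\bar U .
$$

By Hölder's inequality, the first two conditional moments of $Y$ under $S$ and $\tilde S$ differ by at most $C\Delta$ in $L^1$. They are bounded, so the same is true of the variances.

Put $t=E\tilde V-E\bar V$. Comparing means gives $E|\tilde G-G-t|\le C\Delta$. Comparing variances then gives

$$
E\big|\operatorname{Var}\bar V+G^2\operatorname{Var}\bar U-\operatorname{Var}\tilde V-(G+t)^2\operatorname{Var}\tilde U\big|\le C\Delta .
$$

By Assumption 2.5(i), every coefficient of this quadratic in $G$ is at most $C\Delta$ in absolute value. The linear coefficient is $-2t\operatorname{Var}\tilde U$. So $|t|\le C\Delta$ and $E|G-\tilde G|\le C\Delta$.

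By Lemma A.3 and Jensen's inequality, replacing $\tilde G$ by $G$ changes $p_{\tilde S}$ and $p^*_{\tilde S}$ by at most $C\varepsilon^{1-2\kappa}$ in mean $L^1$ norm. Lemma A.2 and (A.1) now bound the conditional mean of $|T_S-T_{\tilde S}|$ by $C\varepsilon^{1-3\kappa}$. Finally, average over $D$ using Jensen's inequality. ∎

### A.4. Proof of Theorem 2.3(i)

Set

$$
\alpha=\max\left\{\frac{d+1}{s},\ \frac{2d+4}{2s+1}\right\},\qquad\text{so that}\qquad r=\frac1{2+\alpha}.
$$

**Lemma A.4.** *For $\varepsilon\le1/2$, the class $\mathcal S(s,L)$ has a subset of log-cardinality at most $C\varepsilon^{-\alpha-\kappa}$ that is an $\varepsilon$-net for $\|P_S-P_{\tilde S}\|$, simultaneously for all laws of $W$ satisfying Assumption 2.2.*

*Proof.* By Lemma A.3, discretizing $\theta$ adds only $C\log(1/\varepsilon)$ to the log-cardinality. The variable $G$ has a bounded density on $I=[e^{-K^2},e^{K^2}]$. So it suffices to cover the functions $(y,\eta,g)\mapsto p_{\mu,g}(y,\eta)$ in $L^1(\mathbb R^{1+d}\times I)$ at radius $C\varepsilon$. The centres can be moved into the class by doubling the radius.

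Let $B=\varepsilon^{-\kappa}$. By Assumption 2.4(i), restricting to $u\le B$, $|y|\le B$ and $|\eta|\le B$ costs at most $C\varepsilon$. On that region it suffices to cover in $L^2$ at radius $\varepsilon_1=\varepsilon B^{-(d+1)/2}$.

Only the values of $f_u$ on a cube of side $CB$ now matter. Multiply $f_u$ by a smooth cutoff at scale $B$ that equals one on this cube, and periodize on a torus of side $C'B$. This operation is bounded in $H^s$ uniformly in $B$: directly for integer $s$, and by interpolation otherwise. Split the Fourier series into real blocks $f_{u,j}$, with frequencies $|\xi|\le1$ for $j=0$ and $2^{j-1}<|\xi|\le2^j$ for $j\ge1$. Block $j$ lies in a space $\mathcal T_j$ of dimension $d_j\le C(B2^j)^{d+1}$, and

$$
\int\|f_{u,j}\|_2\,dF(u)\le M_j:=C2^{-js}.
$$

We may discard the blocks with $2^j>\varepsilon_1^{-1/s}$. It remains to cover each of the functions

$$
p_j(y,\eta,g)=\int_{u\le B}f_{u,j}(y+gu,\eta)\,dF(u)
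$$

in $L^2(\text{torus}\times I)$ at radius $\varepsilon_2=\varepsilon_1/\log(1/\varepsilon)$. We do this in two ways.

First, expand $f_{u,j}$ in its Fourier series and let $\xi_0$ denote the frequency in $v$. Replace each factor $e^{i\xi_0gu}$ by its Taylor polynomial in $g$ of degree $C(B2^j+\log(1/\varepsilon))$. By Parseval's identity and Minkowski's inequality, the error is at most $\varepsilon_2$. The approximants form a bounded set in a space of dimension $Cd_j(B2^j+\log(1/\varepsilon))$. So the log covering number is at most $C\varepsilon^{-O(\kappa)}2^{j(d+2)}$.

Second, we use Maurey's sampling argument (Pisier, 1981). The function $p_j/M_j$ is the expectation of a random element of the bounded set

$$
\{\varphi(y+gu,\eta):\ \varphi\in\mathcal T_j,\ \|\varphi\|_2\le1,\ 0\le u\le B\}.
$$

An average of $k$ independent copies has mean squared error at most $C/k$. Hence $p_j$ is within $\varepsilon_2$ of $M_j$ times an average of $k=\lceil CM_j^2/\varepsilon_2^2\rceil$ elements of this set. The elements are $C2^j$-Lipschitz in $u$, so the set has an $\varepsilon_2$-net of log-cardinality $Cd_j\log(1/\varepsilon)$. The log covering number is therefore also at most $C\varepsilon^{-O(\kappa)}2^{j(d+1)}(1+2^{-2js}\varepsilon^{-2})$.

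Taking the better bound in each block, the total is at most

$$
C\varepsilon^{-O(\kappa)}\max_{1\le t\le\varepsilon^{-1/s}}\min\{t^{d+2},\ t^{d+1-2s}\varepsilon^{-2}\}.
$$

The maximum occurs at the crossing point $t=\varepsilon^{-2/(2s+1)}$ or at $t=\varepsilon^{-1/s}$. It equals $\varepsilon^{-\alpha}$. ∎

*The estimator.* We use a penalized form of the minimum distance method of Yatracos (1985); see also Devroye and Lugosi (2001). Enumerate the pairs $(s,L)$, with $s\ge1$ rational and $L$ a positive integer, by positive integers $\iota(s,L)$. For each pair and each integer $m\ge1$, take a smallest $2^{-m}$-net $\mathcal N$ in the sense of Lemma A.4. Give each of its elements the weight $\log|\mathcal N|+\iota(s,L)+m$.

List all these elements as $S_1,S_2,\dots$, with weights $\Delta_1,\Delta_2,\dots$. Then $\sum_je^{-\Delta_j}\le1$. For $j\le k$, let $A_{jk}=A_{kj}=\{p_{S_j}>p_{S_k}\}$. Define

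$$
z_j=\sqrt{2(\Delta_j+\log n)/n},\qquad
Z_{jk}=\frac1n\sum_{i=1}^n\Big[1\{(Y_i,R_i,W_i)\in A_{jk}\}-P_{S_j}(A_{jk}\mid W_i)\Big],
$$

$$
\operatorname{crit}(j)=\sup_k\,(|Z_{jk}|-z_k)_++3z_j .
$$

Let $\hat\jmath$ be the first minimizer of this criterion, which exists because $z_j\to\infty$. Set $\hat T_n=T_{S_{\hat\jmath}}$.

*Its risk.* By Hoeffding's inequality and a union bound, with probability at least $1-2/n^2$ we have $|Z_{jk}-EZ_{jk}|\le z_j+z_k$ for all $j,k$. Also $EZ_{jk}=P_S(A_{jk})-P_{S_j}(A_{jk})$. On this event,

$$
\tfrac12\|P_{S_j}-P_{S_k}\|=|EZ_{jk}-EZ_{kj}|\le\operatorname{crit}(j)+\operatorname{crit}(k),
$$

and $\operatorname{crit}(k)\le\frac12\|P_S-P_{S_k}\|+4z_k$. Consequently,

$$
\|P_S-P_{S_{\hat\jmath}}\|\le3\|P_S-P_{S_k}\|+16z_k\qquad\text{for every }k.
$$

Let $S\in\mathcal S(s,L)$ with $s$ rational and $L$ an integer. Choose $m$ so that $2^{-m}$ is of order $n^{-r}$, and let $S_k$ be an element of the corresponding net within $2^{-m}$ of $S$. Lemma A.4 gives $E\|P_S-P_{S_{\hat\jmath}}\|\le Cn^{-r+\kappa}$. Theorem 2.1 and Jensen's inequality give the stated risk. For general $(s,L)$, decrease $s$ slightly, round $L$ up, and use the continuity of $r$. ∎

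### A.5. Proof of Theorem 2.3(ii)

Fix $\bar\beta=0$, $\gamma=0$ and $\bar\delta=(1/K,0,\dots,0)'$. Then $R=\eta$, and $G$ has a bounded density supported in $[1/e,e]$.

*A family of structures.* Let $m$ be a positive integer, $b=1/m$ and $k\in\{1,m\}$. Let $\bar U$ equal zero with probability $1/2$, and $u_l=1+l/k$ with probability $1/(2k)$ for $l=1,\dots,k$.

Partition $[0,7]\times[0,1]^d$ into cubes of side $b$ with lower corners $x_i$. Fix a nonzero smooth function $\varphi$, supported inside the unit cube, with $\int\varphi(v,\eta)\,dv=0$ for all $\eta$. For an array $\sigma$ with entries in $[-2,2]$, set

$$
f_0=\phi,\qquad f_{u_l}=\phi+\Gamma_l,\qquad \Gamma_l=a_0b^s\sum_i\sigma_{li}\,\varphi\Big(\frac{\cdot-x_i}{b}\Big).
$$

We have $\|\Gamma_l\|_{H^j}\le Ca_0b^{s-j}$ for integer $j$, so $\|\Gamma_l\|_{H^s}\le Ca_0$ by interpolation. Also $\|\nabla\Gamma_l\|_1\le Ca_0$ because $s\ge1$. For a small fixed $a_0$, we have $|\Gamma_l|\le\phi/20$ and all these structures belong to $\mathcal S(s,L)$. Denote their laws, conditional densities and scores by $P_\sigma$, $p_\sigma$ and $T_\sigma$.

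*Information.* We claim that

$$
\int_{1/e}^e\Big\|\sum_l\Gamma_l(\cdot+gu_l,\cdot)\Big\|_2^2\,dg\le C\sum_l\|\Gamma_l\|_2^2. \tag{A.7}
$$

This is trivial for $k=1$. For $k=m$, take Fourier transforms in the first variable. The function $g\mapsto|\sum_l\hat\Gamma_l(\tau,\eta)e^{i\tau gu_l}|^2$ has period $2\pi/(b|\tau|)$ and mean $\sum_l|\hat\Gamma_l|^2$. Its integral over $[1/e,e]$ is therefore at most $C(1+(b\tau)^{-2})\sum_l|\hat\Gamma_l|^2$. The antiderivative of $\Gamma_l$ in $v$ is again a sum of bumps with disjoint supports, so its $L^2$ norm is at most $Cb\|\Gamma_l\|_2$. Plancherel's theorem gives (A.7).

The differences $p_\sigma-p_{\sigma'}$ are supported in a fixed compact set, on which $p_\sigma\ge\phi/2\ge c$. By (A.7) and linearity, the squared Hellinger distance between the $n$-fold products $P_\sigma^n$ and $P_{\sigma'}^n$ is at most

$$
Cnk^{-2}b^{2s+d+1}|\sigma-\sigma'|^2 .
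$$

Choose $m=\lceil n^{1/(2s+d+1)}\rceil$ if $k=1$, and $m=\lceil n^{1/(2s+d+3)}\rceil$ if $k=m$. In both cases the last bound is at most $C|\sigma-\sigma'|^2$.

*Sensitivity of the score.* Fix a point $x=(y,\eta,w)$ with $(y,\eta)\in[0,1]^{1+d}$, and put $g=e^{w_1/K}$. We have

$$
f_{u_l}(y+gu_l,\eta)\le1.05\,e^{-1/(2e^2)}\phi(y,\eta)\le\phi(y,\eta).
$$

So the conditional probability of $\bar U=0$ at $x$ is at least $1/2$. It follows that

$$
T_\sigma(x)-e^{-gu_l}\ge\tfrac12(1+e^{-2g})-e^{-g}=\tfrac12(1-e^{-g})^2\ge c .
$$

Let $\varphi_{li}=\varphi\big(((y+gu_l,\eta)-x_i)/b\big)$ and $N(x)^2=\sum_{l,i}\varphi_{li}^2$. Then

$$
\frac{\partial T_\sigma(x)}{\partial\sigma_{li}}=\frac{a_0b^s}{2k\,p_\sigma(x)}\,\varphi_{li}\,\big(e^{-gu_l}-T_\sigma(x)\big).
$$

If $N(x)>0$, the derivative in the unit direction $\xi=-(\varphi_{li})/N(x)$ is at least $cb^sN(x)/k$ for every $\sigma$.

*The risk at a point.* We use the prior familiar from the van Trees inequality (Gill and Levit, 1995). Its density is $\Psi^2$, where $\Psi(\sigma)=\prod_{l,i}\cos(\pi\sigma_{li}/2)\,1\{|\sigma_{li}|\le1\}$. The partial derivatives of $\Psi$ are orthogonal in $L^2$ and have norm $\pi/2$. Hence $\|\Psi(\cdot+t\xi)-\Psi\|_2\le\pi t/2$.

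Consider the two joint laws of $\sigma$ and the sample given by

$$
\Psi^2(\sigma)\,d\sigma\,dP^n_\sigma\qquad\text{and}\qquad\Psi^2(\sigma+t\xi)\,d\sigma\,dP^n_{\sigma+t\xi}.
$$

For $t\le1$, the triangle inequality bounds their Hellinger distance by $Ct$. For a small fixed $t$, their minimum therefore has mass at least $1/2$. Integrate the inequality

$$
|\hat T(x)-T_\sigma(x)|+|\hat T(x)-T_{\sigma+t\xi}(x)|\ge ct\,b^sN(x)/k
$$

against this minimum. Each term on the left contributes at most the Bayes risk of $\hat T(x)$. That risk is thus at least $cb^sN(x)/k$.

*Integration.* For every $w$, periodicity gives $\int_{[0,1]^{1+d}}N^2=k\|\varphi\|_2^2$. Since $N^2\le Ck$, we get $\int_{[0,1]^{1+d}}N\ge c\sqrt k$. As $p_\sigma\ge c$ on this cube, the prior mean of $\mathcal R_n$ is at least $cb^s/\sqrt k$. The two choices of $k$ give the two exponents in (1). ∎

### A.6. Proof of Proposition 2.1

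Discard $R$, and add an independent standard normal variable to each $Y_i$. The new data follow model (2) with $d=0$ and the same $U$. Assumption 2.4(i) holds with $K_q$ replaced by $2e^{q^2/2}K_q$.

Each conditional noise density is now a mixture of translates of the standard normal density $\phi$ on $\mathbb R$. So $\Lambda\le1$ and $\|f_u\|_{H^s}\le\|\phi\|_{H^s}$ for every $s$.

Compute the estimator of Theorem 2.3 on half of the new sample. Let $\hat t_n$ be its average over the other half. The true score has mean $E_Se^{-U}$, and the estimated score lies in $[0,1]$. Hence the mean absolute error is at most $Cn^{-r(s,0)+\kappa}+Cn^{-1/2}$. Finally, $r(s,0)\to1/2$ as $s\to\infty$. ∎

### A.7. Proof of Proposition 3.1

We can write $U_0=|U^*|$ with $(\bar V,U^*,\eta)$ nondegenerate normal. Let $f^*$ be the density of this vector. Assumptions 2.3 and 2.4(i) hold for large $K$, because the moments in question are at most $e^{Cq^2}$.

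With $t=\eta'\delta_R$, the density of $(\bar V,\bar U,\eta)$ is

$$
f(v,u,\eta)=e^{-t}\big\{f^*(v,ue^{-t},\eta)+f^*(v,-ue^{-t},\eta)\big\},\qquad u\ge0 .
$$

With constants now depending on the structure, each derivative of $f$ in $(v,\eta)$ is bounded by

$$
C\exp\{-c(v^2+|\eta|^2+u^2e^{-2t})\}\le C'(1+u^2)^{-1}\exp\{-c'(v^2+|\eta|^2)\}.
$$

Hence $E\Lambda(\bar U)\le\int|\nabla_{v,\eta}f|<\infty$, and $E\|f_{\bar U}\|_{H^s}=\int\|f(\cdot,u,\cdot)\|_{H^s}\,du<\infty$ for all $s$. The rate follows from Theorem 2.3(i) by taking $s$ large. ∎

### A.8. Proof of Proposition 3.2

Take $\theta$ as in Appendix A.5, so that $G\in[1/e,e]$. Let $\eta$ be standard normal and independent of everything else.

For $k\ge2$, let $N^+$ and $N^-$ be Binomial$(k,1/2)$ variables conditioned to be even and odd. Both have mean $k/2$. The difference of their laws is twice the $k$-fold convolution of the signed measure with mass $1/2$ at zero and $-1/2$ at one.

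Let $\bar U=\lambda N^\pm$, and let $\bar V$ be an independent sum of $k$ independent variables with density $f$. Given $G=g$, the two laws of $Y$ are then at distance at most

$$
2\big(\tfrac12\|f-f(\cdot+\lambda g)\|_1\big)^k. \tag{A.8}
$$

For (i), take $\lambda=1/k$ and let $f$ be the $N(0,1/k)$ density. Both structures belong to $\mathcal S(s,L)$, and (A.8) is at most $2(2/\sqrt k)^k$. This is $o(1/n)$ for $k=\lceil3\log n/\log\log n\rceil$. The supports of the two laws of $\bar U$ are $1/k$ apart, so their Wasserstein distance is at least $1/k$. Le Cam's two-point argument gives the result.

For (ii) and (iii), take $\lambda=1$ and $f$ uniform on $[-28,28]$. Give this component probability $\omega\le1/2$. With the remaining probability, let $\bar V$ be standard normal and $\bar U=1$. Call the two resulting structures $S$ and $\tilde S$. They satisfy Assumptions 2.3 and 2.4(ii), and

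$$
\|P_S-P_{\tilde S}\|\le2\omega14^{-k},\qquad
E_ST_S-E_{\tilde S}T_{\tilde S}=2\omega E\Big[\Big(\frac{1-e^{-G}}2\Big)^k\Big]\ge2\omega7^{-k}.
$$

Since scores lie in $[0,1]$, it follows that $E_S|T_S-T_{\tilde S}|\ge\omega7^{-k}$.

If $\omega=e^{-196k^2}$, then $\omega e^{28kq}\le e^{q^2}$ for all $q$. So both structures belong to $\mathcal S$. The ratio $E_S|T_S-T_{\tilde S}|/\|P_S-P_{\tilde S}\|$ is at least $2^{k-1}$, which proves (ii).

If $\omega=e^{-28q_0k}$, the exponential moment bounds hold for $q\le q_0$, and the bounds on the moments of $\bar U$ and $\eta$ hold for all $q$. Inequality (3) would imply $2^k\le C(14e^{28q_0})^{\kappa k}$ for all $k$. This is false when $\kappa<\log2/(28q_0+\log14)$, which proves (iii). ∎
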